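\documentclass{article}
\usepackage{amsmath,amssymb,mathrsfs}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\st}[1]{\medskip\noindent{\bf #1}}
\numberwithin{equation}{section}

\begin{document}

\title{\bf A Large Closed Queueing Network with Two Types of Node and Class-Dependent Service Rates: The Bottleneck Problem is EXPSPACE-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The paper considers a closed Markovian network in which the units of each class alternate between their own infinite server station and single server FIFO stations. If every FIFO station serves all classes at the same rate, the stationary distribution has product form. We prove that an arbitrarily small dependence of these rates on the class makes the network intractable in the worst case. There is one fixed (large) topology for which, given the populations and rates in binary, it is EXPSPACE-complete to decide whether the stationary utilization of a station exceeds $1/2$. This remains so when the utilization is known to be close to $0$ or to $1$. Deciding whether the station is a bottleneck, as the populations and the FIFO service rates grow proportionally, is EXPSPACE-hard in both the stationary and the non-stationary regime. The proof shows that the workloads of such networks can follow, with any prescribed accuracy, any piecewise affine differential equation with one delay whose field points into a cube.
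\end{abstract}

\section{Introduction}

\subsection{The model and its motivation}

The network of this paper consists of $r$ infinite server queues ({\it server stations}) and $k$ single server queues ({\it client stations}). Units of class $i$ belong to server station $i$. Each of them leaves it for client station $j$ at rate $\lambda_{i,j}\ge0$ and comes back after being served there. The set of pairs $(i,j)$ with $\lambda_{i,j}>0$ is the {\it topology} of the network. We make the following assumptions.

\medskip
$\bullet$ Class $i$ has $N_i=n\nu_i$ units, where the $\nu_i$ are positive integers and $n=1,2,\dots$ is the series parameter.

$\bullet$ Client stations serve in order of arrival (FIFO). Service times are independent, and that of a class $i$ unit at station $j$ is exponential with rate $n\mu_{i,j}$.

$\bullet$ The client stations are empty at time $0$.
\medskip

We write $Q_j(t)$ for the queue-length and $W_j(t)$ for the workload of client station $j$. The ordered lists of classes in the queues form a finite Markov chain. It is irreducible, since every state communicates with the empty one. Hence the {\it utilization} $U_j(n)=\lim_{t\to\infty}\Pb\{Q_j(t)>0\}$ exists.

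The network is called {\it $\theta$-homogeneous} if $\mu_{i,j}\le(1+\theta)\mu_{i',j}$ whenever classes $i$ and $i'$ both visit station $j$. The case $\theta=0$ is the Markovian case of the model of Abramov [2], where the units are records of a distributed database and the clients update them. In such a system the time needed for an update will depend, at least slightly, on the kind of record. We ask whether one can then still determine which stations are congested.

\subsection{Earlier work and the goal of the paper}

Kogan and Liptser [16] and Abramov [1] found the limiting non-stationary queue-length distributions for networks with one server station. Abramov [2] turned to several server stations and asked how the topology affects the queues, assuming a single bottleneck. Alwan and Ata [3] obtained a diffusion limit for a single-class network with several stations of each type.

For $\theta=0$ the stationary distribution has the product form of Baskett {\it et al} [6]. For a fixed topology, the mean value analysis of Reiser and Lavenberg [18] then gives the utilizations in a number of operations polynomial in the population. The bottlenecks of large product-form networks are determined by a concave program, see Berger {\it et al} [7] and Anselmi {\it et al} [4]. Class-dependent rates at FIFO stations destroy the product form, and since Bard [5] they have been treated by heuristic versions of mean value analysis.

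Multiclass networks without product form can behave badly. Bramson [10] found unstable open FIFO networks, and Rybko {\it et al} [19] found oscillations in large closed priority networks. There are also complexity results. Papadimitriou and Tsitsiklis [17] proved that optimal {\it control} of a closed network, whose size is part of the input, is complete for exponential time. Gamarnik [13] and Gamarnik and Katz [14] proved undecidability results for constrained random walks and for open priority networks, both of which have infinitely many states.

We know of no comparable result for the {\it evaluation} of an uncontrolled closed FIFO network. Our goal is to determine the complexity of that problem. It turns out to be complete for exponential space, already for a fixed topology and arbitrarily close to product form.

\subsection{The main result and its consequences}

The {\it height} of a rational number is the larger of the absolute values of its numerator and denominator.

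\st{Theorem 1.1.} {\it Let $\mathscr L$ be a set of positive integers such that a deterministic Turing machine decides whether $\ell\in\mathscr L$ in space $O(\ell)$. There are a topology and a constant $C$ with the following property. For every $\ell\ge C$ one can compute, in time polynomial in $\log\ell$, parameters $\nu_i,\lambda_{i,j},\mu_{i,j}$ of height at most $\ell^C$ of a $(1/\ell)$-homogeneous network with this topology such that, for all $n\ge1$ and $t\ge C^\ell$,
\begin{align}
\Pb\{Q_1(t)\ge N_1/3\}&\ge1-e^{-n\ell}&&\text{if }\ell\in\mathscr L,\label{yes}\\
\int_{t-1}^t\Pb\{Q_1(s)>0\}\,ds&\le1/\ell&&\text{if }\ell\notin\mathscr L.\label{no}
\end{align}}

In the corollaries the input is the list of parameters $\nu_i,\lambda_{i,j},\mu_{i,j}$ written in binary.

\st{Corollary 1.2.} {\it Deciding whether $U_1(1)>1/2$ is EXPSPACE-complete. There is a fixed topology for which, for every $\theta\in(0,1/2)$, the problem remains EXPSPACE-hard for $\theta$-homogeneous networks with $U_1(1)\notin[\theta,1-\theta]$.

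For this topology and $\theta$-homogeneous networks, no polynomial-space algorithm approximates $U_1(1)$ within $1/3$. Unless {\rm EXP}$=${\rm EXPSPACE}, no algorithm does so in time polynomial in the population and the heights of the rates.}

\medskip
The last assertion concerns algorithms with the running time of mean value analysis. Letting the population grow does not help, whichever limit is taken first.

\st{Corollary 1.3.} {\it For the same topology and every $\theta>0$, each of the following properties of a $\theta$-homogeneous network is EXPSPACE-hard to decide:

{\rm(a)} $U_1(n)\to1$ as $n\to\infty$;

{\rm(b)} $\lim_{n\to\infty}\int_{t-1}^t\Pb\{Q_1(s)>0\}\,ds=1$ for all sufficiently large $t$.}

\medskip
These results come from the variety of motions that a large network can perform. We call a map {\it piecewise affine} if it is given by an expression built from the variables by maxima and by affine combinations with rational coefficients. The expression with its coefficients erased is its {\it shape}. By the lattice form of the Stone--Weierstrass theorem, such maps approximate every continuous map uniformly on a cube. On $\mathbb R^d$ we use the maximum norm. A map $F(Y,Z)$ from $\mathbb R^d\times\mathbb R^d$ to $\mathbb R^d$ is {\it inward at level $R$} if $F_a(Y,Z)\operatorname{sgn}Y_a\le-1$ whenever $|Y_a|\ge R$ and $|Y|,|Z|\le3R$.

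\st{Theorem 1.4.} {\it Let $F$ be piecewise affine and inward at an integer level $R$. Let $L\ge1$ and $Y^0$ be rational, $|Y^0|\le R-1$, and let $\varepsilon>0$. There are an $\varepsilon$-homogeneous network, a constant $T$ and a process $Y(t)$, each coordinate of which is a multiple of a moving average of the difference of two workloads, with the following property. With probability tending to $1$ as $n\to\infty$, there is $t_*\le T$ such that $|Y-Y^0|\le\varepsilon$ on $[t_*-L,t_*]$ and
$$
|Y'(t)-F(Y(t),Y(t-L))|\le\varepsilon\quad\text{for almost all }t\in[t_*,e^n].
$$}

\subsection{Discussion of the result on simple examples}

The two examples below are informal and serve only to explain the construction. Put $c_{i,j}=\nu_i\lambda_{i,j}/\mu_{i,j}$. This is the load that class $i$ brings to station $j$ when all its units are in the server station.

Suppose first that all workloads are small. A fraction of about $\sum_l\lambda_{i,l}W_l$ of class $i$ is then waiting, so a busy station satisfies
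$$
W_j'\approx\sum_ic_{i,j}-1-\sum_l\Big(\sum_ic_{i,j}\lambda_{i,l}\Big)W_l .
$$
For $\theta=0$ the matrix becomes symmetric after scaling its rows, and the system is of gradient type. For small $\theta$ it is nearly symmetric. We arrange the stations in pairs and hold the sum of the workloads of each pair fixed. The differences then feel only the small part of the matrix, which can be prescribed freely. This is the principle of the differential amplifier. Reflection of the workloads at zero supplies the nonlinearity.

Next take one class and one overloaded station, as in [16]. Then $W'=c-1-\lambda W$, and the workload relaxes to $L=(c-1)/\lambda$. Under FIFO, the unit in service at time $t$ has waited for about $W(t-L)$. Thus small variations of the workload are played back after time $L$. A bottleneck is a delay-line memory, and its capacity depends on the parameters rather than on the number of stations.

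The results concern the worst case. Our topology has more than a thousand stations, many of them close to critical load, and different stations have very different speeds. We do not know the least number of client stations for which Corollary 1.2 holds.

\subsection{Organization of the paper}

Section 2 derives equations for the workloads. Section 3 constructs a network whose normalized workloads follow a given delay equation. Section 4 gives a delay equation that decides $\mathscr L$ and can be brought back to correct operation from any state. Section 5 proves the results stated above. Two auxiliary lemmas are proved in the appendices.

\section{Workloads in the client stations and the Skorokhod problem}

Let $\Lambda$ be a large integer, and put
$$
\delta=\Lambda^{-20},\qquad\eta=\Lambda^{-100},\qquad T=\Lambda^{50},\qquad H_j=\sum_ic_{i,j}/\lambda_{i,j}.
$$
Sums and conditions involving $(i,j)$ refer to pairs of the topology. Each client station of our networks has a {\it speed} $M_j$, and
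\begin{equation}\label{standing}
|\mu_{i,j}/M_j-1|\le3/\Lambda,\quad\lambda_{i,j}\le\Lambda^{21},\quad\delta^2\le c_{i,j}\le2\Lambda^2,\quad H_j\ge1 .
\end{equation}
In this section, constants $C$ and $O(\cdot)$ depend only on the topology.

Let $x_i(t)\in[0,1]$ be the fraction of class $i$ in its server station. We construct the network from independent Poisson measures on $\mathbb R_+\times[0,1]\times\mathbb R_+$, one for each pair $(i,j)$, with intensities $N_i\lambda_{i,j}\,dt\,d\alpha\,e^{-\beta}d\beta$. A point $(t,\alpha,\beta)$ with $\alpha\le x_i(t-)$ sends a class $i$ unit to station $j$ with service time $\beta/(n\mu_{i,j})$. Let $(\mathscr F_t)$ be the filtration of these measures.

Let $A_{i,j}(t)$ be the number of such arrivals up to time $t$ divided by $N_i\lambda_{i,j}$. Let $V_{i,j}(t)$ be their total service time divided by $c_{i,j}$. Both processes have the compensator $\int_0^tx_i$.

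A {\it window} is an interval $[s,s+2T]$ with integer $s\ge0$. Station $j$ is {\it regular} on the window if
\begin{equation}\label{init}
W_j(s)\le2H_j
\end{equation}
and, for all $i$ and all $t$ in the window,
\begin{equation}\label{mart}
\Big|A_{i,j}(t)-A_{i,j}(s)-\int_s^tx_i\Big|\le\eta,\qquad\Big|V_{i,j}(t)-V_{i,j}(s)-\int_s^tx_i\Big|\le\eta .
\end{equation}

\st{Lemma 2.1.} {\it The probability that \eqref{init} fails, and the conditional probability given $\mathscr F_s$ that \eqref{mart} fails, are at most $C\exp(-nM_j\Lambda^{-291})$.}

\medskip
The proof is in Appendix A.

Put $a_j=\sum_ic_{i,j}x_i$. On the window, let $w_j$ be the Skorokhod reflection at zero of $W_j(s)+\int_s^t(a_j-1)$. It is a Lipschitz function, and almost everywhere
\begin{equation}\label{refl}
w_j'=a_j-1\ \text{ where }w_j>0,\qquad w_j'=(a_j-1)^+\ \text{ where }w_j=0 .
\end{equation}
All later relations for derivatives are also meant almost everywhere. Let $D_j(t)$ be the time since the arrival of the unit in service at station $j$, with $D_j(t)=0$ if the station is empty.

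\st{Lemma 2.2.} {\it If station $j$ is regular, then $W_j=w_j+O(\delta^3)$ and $w_j\le5H_j$ on the window. For $t\ge s+W_j(s)$ we have $D_j(t)\le5H_j$ and
\begin{equation}\label{wD}
w_j(t)=\int_{t-D_j(t)}^ta_j+O(\delta^3),\qquad D_j(t)=w_j(t-D_j(t))+O(\delta^3).
\end{equation}
If all stations visited by class $i$ are regular and have finished the work present at time $s$, then
\begin{equation}\label{pop}
x_i(t)=1-\sum_j\lambda_{i,j}\int_{t-D_j(t)}^tx_i+O(\delta^3).
\end{equation}
If only some of them satisfy this condition, \eqref{pop} holds with ``$\le$'' and with the sum restricted to any set of those stations.}

\st{Proof.} The workload is the reflection of
$$
W_j(s)+\sum_ic_{i,j}[V_{i,j}(t)-V_{i,j}(s)]-(t-s).
$$
The reflection map is $2$-Lipschitz in the uniform norm, so $W_j=w_j+O(\delta^3)$. By \eqref{mart} the jumps of $V_{i,j}$ are at most $2\eta$. Hence each unit arriving in the window has service time $O(\delta^3)$.

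The units that arrived after $s$ and are present at time $t$ are all the arrivals of some interval $[t',t]$. At most $N_i$ of them have class $i$, so $\lambda_{i,j}\int_{t'}^tx_i\le1+O(\delta^3)$. Their work is therefore at most $2H_j$, and $W_j\le4H_j$.

For $t\ge s+W_j(s)$ no other units are present, and $t'=t-D_j(t)$. Counting these units and their work by \eqref{mart} gives \eqref{pop}, its inequality form, and the first relation in \eqref{wD}. Finally, $W_j(t'-)\le D_j(t)\le W_j(t')$. This gives the second relation and the bound on $D_j$. The lemma is proved.

\medskip
We shall also consider a modified network, in which the arrivals of one class, labelled $0$, are suppressed whenever a predictable process $\chi(t)\in\{0,1\}$ equals $1$. Lemma 2.2 and the conditional bound in Lemma 2.1 hold for it, with $x_0$ replaced by $(1-\chi)x_0$ in $a_j$ and under the integrals. In the actual network $\chi\equiv0$.

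\section{Normalized workloads in the client stations}

\subsection{Statement}

Let $F(Y,Z,\xi)$ be piecewise affine and inward at an integer level $R$ for every $\xi\in[-2,2]$. Let $L\ge1$ and $|Y^0|\le R-1$. Suppose that $R$, $L$, the coordinates of $Y^0$ and the coefficients of $F$ are rationals of height at most an integer $P$, and put $\varepsilon=1/P$. In this section constants depend only on the shape of $F$, and $P$ exceeds a sufficiently large such constant.

We shall define adapted processes $Y(t)$ and $\xi(t)$ from the workloads. The network {\it follows $F$} on an interval $I$ if the next two properties hold.

\medskip
$\bullet$ On $I$ the function $Y$ is Lipschitz, $|Y|\le R+\varepsilon$, $|\xi|\le2$, and
\begin{equation}\label{dde}
|Y'(t)-F(Y(t),Y(t-L),\xi(t))|\le\varepsilon .
\end{equation}

$\bullet$ Let $[t-20,t]\subset I$. If $Y_1\ge1/4$ on $[t-20,t]$, then $Q_1(t)\ge N_1/3$. If $Y_1\le-1/4$ there, then station $1$ is busy for a time at most $\varepsilon$ in $[t-1,t]$.
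\medskip

A {\it rule} on a window is a $\{0,1\}$-valued process $\chi$ that is constant on each cell of the grid $\frac1{100}\mathbb Z$, with a value determined by the path of $Y$ up to the start of the cell. We say that $\xi$ {\it obeys} $\chi$ on $I$ if $|\xi(t)-\chi(t)|\le\varepsilon$ for all $t\in I$ such that $\chi$ is constant on $[t-\varepsilon,t]$. The actual network is not controlled, so this event can only occur by chance.

\st{Proposition 3.1.} {\it One can compute, in time polynomial in $\log P$, an $\varepsilon$-homogeneous network whose topology depends only on the shape of $F$ and whose parameters have height at most $P^C$. For it $P\le T\le P^C$, and there is $\Theta\ge T$ such that the following holds for all $n\ge1$ and all integers $s\ge0$.

{\rm(a)} With probability at least $1-e^{-4n\Theta}$, the network follows $F$ on $[s+T,s+2T]$.

{\rm(b)} With probability at least $1-e^{-4n\Theta}$, there is $t_*\le T$ such that $|Y-Y^0|\le\varepsilon$ on $[t_*-L,t_*]$ and the network follows $F$ on $[t_*,2T]$.

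{\rm(c)} There is $E_s\in\mathscr F_s$ with $\Pb(E_s)\ge1-e^{-nP}$ on which, for every rule $\chi$,
$$
\Pb\{\xi\text{ obeys }\chi\text{ on }[s+T,s+2T]\mid\mathscr F_s\}\ge e^{-n\Theta}.
$$}

Thus any prescribed behavior of $\xi$ is far more likely than a failure of \eqref{dde}.

\subsection{Construction of the network}

Put $K=P^{C_0}$ and $\Lambda=K^2$, where the integer $C_0$ is chosen last. Until that choice, exponents in bounds of the form $P^C$ do not depend on $C_0$.

The network is based on a directed graph, with loops allowed, whose vertices are called {\it gates}. A gate $g$ has a bias $b_g$ and an edge $h\to g$ has a weight $\omega_{g,h}$. All of these are at most $\Lambda$ in absolute value. The gate consists of two client stations $g^+$ and $g^-$ of common speed $M_g$. Its {\it value} is
$$
y_g=u_{g^+}-u_{g^-},\qquad\text{where }u_j=w_j/\delta .
$$

\st{The classes.} A class is specified by the pair $(\lambda_{i,j},c_{i,j})$ at each station it visits.

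\begin{enumerate}
\item The {\it own class} of a gate $g$ has $(\Lambda^7,1/2)$ at both $g^+$ and $g^-$.

\item The {\it edge class} of $h\to g$ visits $l^+$ and $l^-$ for $l\in\{g,h\}$, with
\begin{equation}\label{edge}
\lambda_{i,l^\pm}=\Lambda^5\Big(1\mp\frac{\omega_{g,h}}{\Lambda^2}{\bf I}\{l=h\}\Big),\qquad
c_{i,l^\pm}=\frac{M_g}{2\Lambda^2M_l}\Big(1\pm\frac{{\bf I}\{l=g\}}{\Lambda}\Big).
\end{equation}

\item A {\it delay line} from $h$ to $g$ consists of an extra station $v$ and two classes. The {\it writer} has $(\Lambda,1+\Lambda L)$ at $v$ and $(\Lambda^{11},\delta^2)$ at $h^+$. The {\it reader} has $(\lambda_*,\delta^2)$ at $v$, where $\lambda_*=8K\Lambda^{-10}$, and $(\delta,1/4)$ at $g^+$. We put $y_v=-1-2\Lambda^{10}(w_v-L)$.

\item Class $0$ has $(\delta,K\delta)$ at the station $g_0^-$ of a {\it source gate} $g_0$.

\item Class $1$ has $(10P/\delta,\delta^2)$ at the station $o^+$ of an {\it output gate} $o$. It has $(1,2)$ at an extra station, which is client station $1$.

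\item Each station $g^\pm$ has a {\it filler class} visiting only that station, at rate $\delta$. Its load is chosen so that
\begin{equation}\label{nominal}
\sum_ic_{i,g^\pm}\bar x_i=1\pm\delta b_g/2 .
\end{equation}
Here $\bar x_i=1-\frac\delta2\sum_j\lambda_{i,j}$ for own and edge classes, $\bar x_i=1$ for fillers, $\bar x_i=(1+\lambda_*L)^{-1}$ for readers, and $\bar x_i=0$ for all other classes.
\end{enumerate}

Define the {\it drift} of a gate by
$$
f_g=b_g+\sum_h\omega_{g,h}y_h+e_g .
$$
Here $e_g(t)=K(1+y_v(t-L))$ if a delay line ends at $g$, $e_g=-K(1-\chi)$ if $g=g_0$, and $e_g=0$ otherwise. Lemma 3.2 will show that $y_g$ moves with this drift and is reflected at $\pm1$.

\st{The graph.} Write $\med$ for the median of three numbers and $\cl(Z)=\med(-1,Z,1)$. A gate with drift $K(Z-y_g)$ is called a {\it fast gate with target $Z$}, and its {\it ideal value} is $\cl(Z)$. A {\it copy} of $h$ is a fast gate with target $y_h$. The graph has the following gates.

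\begin{itemize}
\item There are $d$ {\it slow gates}. Their values multiplied by $2R$ form a vector $\widehat Y$.
\item From each slow gate a delay line leads to a new fast gate with target $y_v(t-L)$. That gate is followed by a chain of $104$ successive copies.
\item The source $g_0$ is a fast gate with target $\chi$. It is followed by successive copies $g_1,\dots,g_{500}$, and then by an {\it input gate} with value $\widehat\xi$ and drift $P^2(y_{g_{500}}-\widehat\xi)$.
\item A {\it timer gate}, with value $\zeta$, has bias $P^{-2}$ and no incoming edges.
\item The output gate is a fast gate with target $-8\widehat Y_1$.
\item An acyclic system of fast gates evaluates the map $\widetilde F$ defined next.
\end{itemize}

Let $P_1$ be a power of $P$ that bounds $|F|$ and $P^2|Y^0-Y|$ for $|Y|,|Z|\le3R$ and $|\xi|\le2$. Put $P_2=32P^3P_1^2$ and, coordinatewise,
$$
\widetilde F=\med\big(F-P_2(\tfrac12-\zeta)^+,\ P^2(Y^0-Y),\ F+P_2(\tfrac12-\zeta)^+\big).
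$$
This map lies between $F$ and $P^2(Y^0-Y)$, so it is inward and bounded by $P_1$. It equals $F$ for $\zeta\ge1/2$, and it equals $P^2(Y^0-Y)$ for $\zeta\le1/2-2P_1/P_2$.

All subexpressions of $\widetilde F$ are bounded by some $P^C$ on the above domain with $|\zeta|\le2$, and we rescale them into $[-1,1]$. We have $\max(a,b)=b+(a-b)^+$, and $x^+=1+\cl(x-1)$ for $|x|\le2$. Hence the rescaled coordinates of $\widetilde F$ are ideal values in an acyclic system of fast gates whose targets have coefficients at most $P^C$. The inputs of this system are the slow gates, the ends of the delay chains, the input gate and the timer. Each slow gate has one incoming edge, from the corresponding output of the system, weighted so that its drift is ideally $\widetilde F_a/(2R)$. For large $C_0$ all weights and biases are at most $\Lambda$.

\st{Speeds and populations.} Let $M$ be a common scale factor. For a delay line ending at $g$, and for station $1$, put
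$$
M_v=\frac{M\Lambda^{-50}}{1+\Lambda L},\qquad M_g=\frac{M_v\Lambda^{-50}}{2K},\qquad M_1=\frac{M\delta^3}{20P}.
$$
The $m$th copy after $g$ has speed $\min(M,\Lambda^mM_g)$, which equals $M$ for $m=104$. The gate $g_m$ has speed $M\Lambda^{m-500}$, and all other gates have speed $M$. Thus the speeds of gates joined by an edge differ by a factor of at most $\Lambda$. In particular, edge classes have loads at most $1/\Lambda$, and the filler loads given by \eqref{nominal} lie in $[1/5,1]$.

For an edge class put $\nu_i=M_g/(2\Lambda^7)$. For any other class put $\nu_i=c_{i,j}M_j/\lambda_{i,j}$; by the choice of speeds this does not depend on the station $j$ visited. Finally put $\mu_{i,j}=\nu_i\lambda_{i,j}/c_{i,j}$. Then \eqref{standing} holds, and the network is $\varepsilon$-homogeneous.

We take $M$ to be $\Lambda^{800}$ times the product of the denominators of the numbers $\nu_i/M$, so that all $\nu_i$ are integers. Only a bounded number of arithmetic operations is involved. This gives the assertions on height and computing time.

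A station is called {\it large} if $M_j\ge M\Lambda^{-104}$. All stations are large except those of $g_0,\dots,g_{395}$. Note also that $H_j\le C/\delta$ at gate stations, $H_v\le2L$ and $H_1=2$.

\subsection{Equations for the gates}

Fix a window. Put $\tau=10P$ if $s=0$ and $\tau=\Lambda^{40}$ otherwise. {\it Eventually} will mean on $[s+C\tau,s+2T]$ for some constant $C$. A gate is regular if both its stations are. Distances between gates are taken in the graph with directions ignored.

\st{Lemma 3.2.} {\it Suppose that all large stations are regular. There is $\varrho=O(\Lambda^{-3})$ such that the following holds eventually. If all gates within distance two of $g$ are regular, then
\begin{equation}\label{pin}
|u_{g^+}+u_{g^-}-1|\le\varrho,\qquad D_{g^\pm}/\delta=u_{g^\pm}+O(\Lambda^{-13}),
\end{equation}
\begin{equation}\label{gate}
y_g'\le f_g+C/\Lambda\ \text{ where }y_g>-1+\varrho,\qquad y_g'\ge f_g-C/\Lambda\ \text{ where }y_g<1-\varrho .
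\end{equation}
For a delay line starting at $h$, we have $y_v=O(1)$ and
\begin{equation}\label{line}
y_v'=\Lambda(y_h-y_v)+O(\Lambda^{-2}).
\end{equation}}

\noindent{\bf Proof.} The regular stations finish their initial work by time $s+\tau$, and there is no such work if $s=0$. From then on Lemma 2.2 applies. By \eqref{nominal},
\begin{equation}\label{load}
a_{g^\pm}-1=\pm\delta b_g/2+\sum_ic_{i,g^\pm}(x_i-\bar x_i).
\end{equation}

{\it Step 1: upper bounds at the gates.} Let $j$ be a regular gate station, and let $x$ be the fraction $x_i$ for the own class of its gate. Bounding all other $x_i$ by $1$ in \eqref{load}, we get
\begin{equation}\label{beta}
a_j-1\le\beta-(1-x)/2 .
\end{equation}
Here $\beta=\delta\Lambda^7=\Lambda^{-13}$ if no reader visits $j$. If a reader visits $j$, it adds at most $\lambda_*L/4$, and we can take $\beta=\Lambda^{-7}$.

Put $\Delta=8\beta\Lambda^{-7}$. Since $a_j\le2$, \eqref{wD} gives $w_j\le2D_j+O(\delta^3)$. So on an interval $[t_1,t_2]$ where $w_j\ge3\Delta$ we have $D_j\ge\Delta$, and by \eqref{pop}
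$$
x(t)+\Lambda^7\int_{t-\Delta}^tx\le1+O(\delta^3).
$$
Integration over the interval gives
$$
(1+8\beta)\int_{t_1}^{t_2}x\le(1+O(\delta^3))(t_2-t_1)+8\beta\Delta .
$$
Together with \eqref{beta} this yields $w_j(t_2)-w_j(t_1)\le\Delta-\beta(t_2-t_1)$. Consequently, for $t\ge t_0$,
\begin{equation}\label{down}
w_j(t)\le\max\{4\Delta,\ w_j(t_0)+\Delta-\beta(t-t_0)\}.
\end{equation}
If $s>0$, then $5H_j/\beta\le\tau$. By \eqref{down} and \eqref{wD}, eventually
\begin{equation}\label{apriori}
w_j,\ D_j\le33\delta
\end{equation}
at stations without a reader, and $w_j,D_j\le33\Lambda^{-14}$ at stations with a reader. If $s=0$, these bounds hold from time $0$.

\smallskip
{\it Step 2: the delay lines.} Consider a line from $h$ to $g$. No reader visits the slow gate $h$, so \eqref{apriori} holds at $h^+$. Let $a=(1+\Lambda L)x_i$ be the load brought to $v$ by the writer, and put
$$
\varphi=\Lambda^{10}(w_v-L),\qquad G(t)=\delta^{-1}\int_{t-D_{h^+}(t)}^ta .
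$$
We have $a_v=a+O(\delta^2)$ and $D_v\le10L$, so $\int_{t-D_v}^ta=w_v+O(\Lambda\delta^2)$. Multiplying \eqref{pop} for the writer by $1+\Lambda L$, we obtain
\begin{equation}\label{writer}
\Lambda^{10}(a_v-1)=-\Lambda(\varphi+G)+O(\delta).
\end{equation}
Here $0\le G\le66\Lambda^2$, so the right-hand side is positive when $w_v=0$. By \eqref{refl} it therefore equals $\varphi'$.

Initially $\varphi=O(\Lambda^{11})$, so after one unit of time $\varphi=O(\Lambda^2)$. Then \eqref{writer} gives $a=1+O(\Lambda^{-7})$, whence
\begin{equation}\label{G}
G=D_{h^+}/\delta+O(\Lambda^{-7})=O(1).
\end{equation}
Using \eqref{writer} again, eventually $\varphi=O(1)$ and $\varphi'=O(\Lambda)$. By \eqref{wD}, eventually $D_v=L+O(\Lambda^{-10})$, and hence
$$
D_v(t)=L+\Lambda^{-10}\varphi(t-L)+O(\Lambda^{-19}).
$$

For the reader, $\bar x=1-\lambda_*L\bar x$, and \eqref{pop} becomes
$$
x(t)-\bar x=-\lambda_*\bar x\,(D_v(t)-L)-\lambda_*\int_{t-D_v(t)}^t(x-\bar x)+O(\delta\Lambda^{-14}).
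$$
The first term on the right is $O(K\delta)$, and $\lambda_*D_v=O(\Lambda^{-8})$. Starting from $|x-\bar x|\le1$, three successive substitutions give $x-\bar x=O(K\delta)$ eventually. One more gives
\begin{equation}\label{reader}
\frac{x(t)-\bar x}{4\delta}=-2K\varphi(t-L)+O(\Lambda^{-7})=e_g(t)+O(\Lambda^{-7}).
\end{equation}
Now \eqref{beta} holds at $g^+$ with $\beta=\Lambda^{-13}$. Since $w_{g^+}\le33\Lambda^{-14}$ already, \eqref{down} gives \eqref{apriori} there within one more unit of time. Thus eventually \eqref{apriori} holds at all regular gate stations.

\smallskip
{\it Step 3: the sums.} Suppose that $g$ and its neighbors are regular. By \eqref{pop} and \eqref{apriori}, the own and edge classes visiting $g$ satisfy $x_i=1-O(\delta\Lambda^7)$. Substituting this back in \eqref{pop}, we get
\begin{equation}\label{lin}
(x_i-\bar x_i)/\delta=-\sum_j\lambda_{i,j}\big(D_j/\delta-\tfrac12\big)+O(\Lambda^{-6}).
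\end{equation}
The fillers at $g$, and class $0$ if $g=g_0$, have $x_i=1-O(\delta^2)$. Writers and class $1$ bring loads at most $\delta^2$.

Put $z_\pm=(a_{g^\pm}-1)/\delta$. By \eqref{load}, \eqref{reader} and \eqref{lin}, $z_\pm=O(\Lambda^7)$. Hence $w_{g^\pm}'=O(\delta\Lambda^7)$, and \eqref{wD} gives the second relation in \eqref{pin}. Each class other than the own class contributes $O(\Lambda^4)$ to $z_\pm$. With $s_g=u_{g^+}+u_{g^-}$ we therefore have
$$
z_\pm=-\tfrac12\Lambda^7(s_g-1)+O(\Lambda^4).
$$
Take $\varrho=C\Lambda^{-3}$ with $C$ large. If $s_g>1+\varrho$, then $z_\pm\le-\Lambda^4$ and at least one of $u_{g^\pm}$ is positive, so $s_g'\le-\Lambda^4$ by \eqref{refl}. If $s_g<1-\varrho$, then $s_g'\ge\Lambda^4$. This proves \eqref{pin}.

\smallskip
{\it Step 4: the differences.} Under the hypothesis of the lemma, Step 3 applies to $g$ and to its neighbors. The own class, and the classes of edges from $g$ to other gates, bring equal loads to $g^+$ and $g^-$. They cancel in $z_+-z_-$.

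The class of an edge $h\to g$ has $c_{i,g^+}-c_{i,g^-}=\Lambda^{-3}$. By \eqref{edge}, \eqref{pin} and \eqref{lin}, it contributes
$$
-\Lambda^{-3}\Big[\Lambda^5\sum_{l\in\{g,h\}}(s_l-1)-\Lambda^3\omega_{g,h}y_h+O(\Lambda^{-6})\Big]=\omega_{g,h}y_h+O(1/\Lambda).
$$
The remaining classes contribute $e_g+O(\Lambda^{-7})$. So $z_+-z_-=f_g+O(1/\Lambda)$.

If $y_g>-1+\varrho$, then $u_{g^+}>0$. Thus $u_{g^+}'=z_+$, while $u_{g^-}'\ge z_-$. This is the first inequality in \eqref{gate}, and the second is symmetric. Finally, \eqref{G} and \eqref{pin} give $2G-1=y_h+O(\Lambda^{-3})$. As $y_v=-1-2\varphi$, \eqref{writer} yields \eqref{line}. The lemma is proved.

\subsection{Proof of Proposition 3.1}

If $g$ is the $a$th slow gate, put
$$
Y_a(t)=\frac{2R}{\delta^2}\int_{t-\delta}^t(W_{g^+}-W_{g^-}),
$$
with the workloads taken to be zero at negative times. If $g$ is the input gate, put $\xi=(W_{g^+}-W_{g^-})/\delta$. Let $\Theta=M\Lambda^{-400}$.

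By Lemma 2.1, all large stations are regular on a given window except with probability $C\exp(-nM\Lambda^{-395})\le e^{-4n\Theta}$. We prove the conclusions of (a) and (b) on this event. On it, Lemma 3.2 applies to all gates except possibly $g_0,\dots,g_{397}$.

\smallskip
{\it Tracking.} By \eqref{pin}, $|y_g|\le1+\varrho$. Then \eqref{gate} implies
\begin{equation}\label{osc}
|y_g(t)-y_g(t')|\le(1+\sup|f_g|)\,|t-t'|+2\varrho .
\end{equation}
It also implies the following property.

\smallskip
(T) {\it If $f_g=K'(Z-y_g)$ on $[t-\gamma,t]$ with $K'\ge1$, then $y_g(t)$ is within $O(e^{-K'\gamma}+1/\Lambda)$ of the interval spanned by the values of $\cl(Z)$ on $[t-\gamma,t]$.}
\smallskip

Indeed, let $Z^*$ be the upper end of that interval. If $Z^*=1$, the upper bound is clear. Otherwise $Z\le Z^*$, and $y_g'\le K'(Z^*-y_g)+C/\Lambda$ wherever $y_g>Z^*+\varrho$. The lower bound is symmetric. By \eqref{line}, $y_v$ tracks $y_h$ in the same way.

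Take $\gamma=K^{-1/2}$. The slow gates, the input gate and the timer have drifts at most $P^C$. By \eqref{osc} they change by at most $P^C\gamma$ in time $C\gamma$. Apply (T) successively along the delay chains and through the acyclic system. Eventually each of these fast gates, and the output gate, is within $P^C\gamma$ of the ideal value computed from $\widehat Y(t)$, $\widehat Y(t-L)$, $\widehat\xi(t)$ and $\zeta(t)$. We now choose $C_0$ so large that these errors are at most $P^{-3}$, even after multiplication by $2R$ times the weights entering the slow gates.

Since $\widetilde F$ is inward, \eqref{gate} brings $\widehat Y$ into $[-R,R]^d$ within time $3R$ and keeps it there. Both inequalities in \eqref{gate} then apply to the slow gates. Hence eventually
\begin{equation}\label{hat}
\big|\widehat Y'(t)-\widetilde F\big(\widehat Y(t),\widehat Y(t-L),\widehat\xi(t),\zeta(t)\big)\big|\le\varepsilon/2 .
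\end{equation}

\smallskip
{\it The equation in {\rm(a)}.} Eventually $\zeta'\ge P^{-2}/2$ while $\zeta<1-\varrho$. So within a further time $4P^2$ the timer passes $1/2$ for good, and then $\widetilde F=F$.

Since $W_j=w_j+O(\delta^3)$, the processes $Y$ and $Y'$ differ by $O(P\delta)$ from the averages of $\widehat Y$ and $\widehat Y'$ over $[t-\delta,t]$. Also $\xi=\widehat\xi+O(\delta^2)$. The Lipschitz constant of $F$ is at most $P^C$. For large $C_0$, \eqref{hat} and \eqref{osc} therefore give \eqref{dde}. All this takes place before time $s+T$.

\smallskip
{\it Station $1$.} Let $x=x_1$, so that $a_1=2x$. If $Y_1\ge1/4$ on $[t-20,t]$, then $y_o=-1+O(P^{-3})$ there, and $D_{o^+}=O(\delta P^{-3})$ by \eqref{pin}. By \eqref{wD} and \eqref{pop},
$$
w_1'=2x-1=1-w_1+O(P^{-2}).
$$
Hence $w_1(t)\ge0.9$, and $Q_1(t)/N_1=w_1(t)/2+O(\delta^3)\ge1/3$.

If $Y_1\le-1/4$ on $[t-20,t]$, then $D_{o^+}\ge\delta/2$ there. By \eqref{pop}, the integral of $a_1$ over any subinterval of length $\delta/2$ is at most $\delta/(4P)$. As $w_1\le10$, it follows that $w_1(t-1)\le\delta$. The busy time in $[t-1,t]$ is at most $W_1(t-1)$ plus the work arriving in that interval, which is less than $\varepsilon$. This proves (a).

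\smallskip
{\it Part {\rm(b)}.} Let $s=0$. At the timer, all classes except the two fillers bring equal loads to both stations. By Step 1 the fillers have $x_i=1-O(\delta^2)$ from time $0$. So \eqref{load} and \eqref{refl} give $\zeta'\le P^{-2}+O(\delta)$ wherever $\zeta>0$, from time $0$. Thus $\zeta\le1/4$ until time $P^2/8$, whereas \eqref{hat} holds from time $CP$.

While $\zeta\le1/2-2P_1/P_2$ we have $\widetilde F=P^2(Y^0-Y)$. Hence $|\widehat Y-Y^0|\le\varepsilon/4$ from time $CP+1$ until the timer reaches that level. The timer then reaches $1/2$ within time $4P^2P_1/P_2$. During this time $\widehat Y$ moves by at most $8P^2P_1^2/P_2=\varepsilon/4$. Taking $t_*$ to be $\delta$ later than this moment proves (b).

\smallskip
{\it Part {\rm(c)}.} Let $E_s$ be the event that \eqref{init} holds at all stations. All speeds are at least $M\Lambda^{-500}\ge\Lambda^{300}$, so $\Pb(E_s)\ge1-e^{-nP}$ by Lemma 2.1.

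The Poisson measure of class $0$ has total rate $m_0=nK\delta M_{g_0}\le nM\Lambda^{-500}$. Given a rule $\chi$, define a probability $\widetilde\Pb$ by the density
$$
\prod_{\text{cells with }\chi=1}e^{m_0/100}\,{\bf I}\{\text{that measure has no point in the cell}\}\ \le\ e^{2Tm_0}.
$$
Under $\widetilde\Pb$ the network evolves on the window as the modified network of Section 2. By Lemma 2.1, on $E_s$ all stations are then regular with conditional probability at least $1/2$.

In that case Lemma 3.2 applies to all gates. Apply (T) to $g_0,\dots,g_{500}$ with $\gamma=K^{-1/2}$, and to the input gate with $\gamma=\varepsilon/2$. This shows that $\xi$ obeys $\chi$ on $[s+T,s+2T]$. Under $\Pb$, the conditional probability of this event is therefore at least $\frac12e^{-2Tm_0}\ge e^{-n\Theta}$. The proposition is proved.

\section{A stable computation by a delay equation}

Fix $\mathscr L$ as in Theorem 1.1. In this section constants depend only on $\mathscr L$, and $\ell$ is large. Put
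$$
L=\ell-1,\qquad P=\ell^6,\qquad\varepsilon=1/P .
$$
The only information about $\ell$ used by the next recurrence is the length of its memory and the period of its marks.

\st{Lemma 4.1.} {\it There are a finite set $\Sigma$ of consecutive half-integers (symbols), some of which are called marked, and a map $\Phi:\Sigma^2\times\{0,1\}\to\Sigma$ with the following properties. The symbol $\Phi(\sigma,\sigma',\kappa)$ is marked if and only if $\kappa=1$. If
\begin{equation}\label{rec}
\sigma_m=\Phi\big(\sigma_{m-1},\sigma_{m-\ell},{\bf I}\{\ell\text{ divides }m\}\big),\qquad m\ge1,
\end{equation}
then, whatever $\sigma_{1-\ell},\dots,\sigma_0$ are, for all $m\ge C^\ell$ we have $\sigma_m>0$ if $\ell\in\mathscr L$ and $\sigma_m<0$ otherwise.}

\medskip
The proof is in Appendix B.

We implement \eqref{rec} by registers that are opened in turn by a clock. This way of iterating a map by a differential equation is due to Branicky [11]. The use of rounding to make it robust follows Gra\c ca {\it et al} [15]. Reading the answer of a computation from the invariant measure of a noisy system goes back at least to Braverman {\it et al} [12].

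Choose an integer $R\ge5$ with $\Sigma\subset[3-R,R-3]$. The state is $Y=(S,\widetilde S,X,\widetilde X,\psi)$. The symbol registers $S,\widetilde S$ and the counter registers $X,\widetilde X$ are real, and the clock $\psi$ is complex, with modulus $|\psi|$. We fix the following piecewise affine functions, which do not depend on $\ell$.

\begin{itemize}
\item The radial component of $h(\psi)$ is at least $1$ for $0.05\le|\psi|\le0.99$ and at most $-1$ for $1.01\le|\psi|\le2R$.
\item $B(\psi)\in[0,1]$ equals $1$ for $|\psi|\le1/2$ and $0$ for $|\psi|\ge0.9$.
\item $\rho$ takes values in the convex hull of $\Sigma$, and equals $\sigma$ within distance $0.45$ of each symbol $\sigma$.
\item $\Gamma_0$ takes values in the convex hull of $\Sigma$, and equals $\Phi(\sigma,\sigma',\kappa)$ within distance $1/4$ of each triple $(\sigma,\sigma',\kappa)$.
\item $\Gamma_1$ takes values in $[0,2]$. Within distance $1/4$ of a symbol it equals $0$ if the symbol is marked and $2$ otherwise.
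\end{itemize}

Let $\varpi$ be a multiple of $\ell^{-2}$ within $\ell^{-2}$ of $2\pi$. Put
$$
\bar\xi=\med(0,\xi,1),\qquad\phi_\pm=(\pm\operatorname{Re}\psi-\tfrac12)^+,\qquad X^*=\min\{\Gamma_1(S),(X+1/\ell)^+\},
$$
$$
\Gamma=\Gamma_0\big(S,\ S(t-L),\ \med(0,\ell X^*-\ell+2,1)\big).
$$
The map $F$ is the right-hand side of the system
\begin{align*}
\psi'&=\mathrm i\varpi\psi+\ell^{-2}h(\psi)+\min\{\bar\xi,B(\psi)\},\\
\widetilde S'&=\ell\med\big(-\phi_+,\ \rho(\Gamma+\bar\xi/4)-\widetilde S,\ \phi_+\big),&
S'&=\ell\med(-\phi_-,\ \widetilde S-S,\ \phi_-),\\
\widetilde X'&=\ell\med(-\phi_+,\ X^*-\widetilde X,\ \phi_+),&
X'&=\ell\med(-\phi_-,\ \widetilde X-X,\ \phi_-),
\end{align*}
with the {\it wall term} $\ell^2(1-R-Y_a)^+-\ell^2(Y_a-R+1)^+$ added to each real coordinate. The displayed terms are $O(\ell)$ on the cube $[-3R,3R]^6$, so $F$ is inward at level $R$. Its shape does not depend on $\ell$, and its coefficients have height at most $P$.

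Let $Y^0$ be the state with $\psi=-\mathrm i$, $X=\widetilde X=0$, and $S=\widetilde S$ equal to a marked symbol. We say that $Y(t)$ is {\it correct} if $S(t)\ge1/4$ in the case $\ell\in\mathscr L$, and $S(t)\le-1/4$ in the opposite case.

\st{Lemma 4.2.} {\it There is a constant $C_1$ with the following property. Let $Y$ be Lipschitz and satisfy \eqref{dde} and $|Y|\le R+\varepsilon$ on $[t',t'']$. Then $Y(t)$ is correct for $t'+C_1^\ell\le t\le t''$ in each of the following cases.

{\rm(a)} $|Y-Y^0|\le\varepsilon$ on $[t'-L,t']$.

{\rm(b)} $t'$ is an integer, and $\xi$ obeys on $[t',t'+\ell^3]$ the repair rule described in the proof.

\noindent Nothing else is required of $\xi$.}

\st{Proof.} {\it The clock.} The annulus $0.98\le|\psi|\le1.02$ is forward invariant for every $\xi$, because $B=0$ there and $\varepsilon=o(\ell^{-2})$. In it, $\arg\psi$ grows at rate $2\pi+O(\ell^{-2})$. Suppose that $\psi$ is in the annulus, and call the times $t_m$ with $\arg\psi\equiv-\pi/2$ {\it ticks}. Then
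\begin{equation}\label{ticks}
t_{m+1}-t_m=1+O(\ell^{-2}),\qquad t_m-L=t_{m+1-\ell}+O(1/\ell),
\end{equation}
the second relation holding once $\ell$ ticks have passed. Within a cycle, $\phi_+$ vanishes outside $t_m+[0.08,0.42]$ and is at least $0.1$ on $t_m+[0.15,0.35]$. The same holds for $\phi_-$ with a shift by $1/2$. The longer intervals are called the {\it open phases} of the corresponding registers.

\smallskip
{\it The registers.} Suppose that the target of a register stays in an interval $I\subset[1-R,R-1]$ during an open phase. Then the distance $z$ of the register from $I$ satisfies
$$
z'\le\varepsilon-\ell\min(\phi_\pm,z),
$$
since the wall term can only reduce it. So $z$ grows at rate at most $\varepsilon$, and $z=O(\varepsilon)$ at the end of the phase. In particular, after two cycles all wall terms vanish. From then on a register changes at rate at most $\varepsilon$ outside its open phases.

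Write $S_m=S(t_m)$ and $X_m=X(t_m)$. Both $S$ and $X$ are constant up to $O(\varepsilon)$ on $t_m+[-0.07,0.57]$. By \eqref{ticks}, after $\ell+3$ cycles in the annulus we have
\begin{equation}\label{hold}
\big(S(t),S(t-L),X(t)\big)=(S_m,S_{m+1-\ell},X_m)+O(\varepsilon),\qquad t\in t_m+[0,\tfrac12].
\end{equation}
Thus $\Gamma$ varies by $O(\ell\varepsilon)$ on this interval, and
\begin{equation}\label{count}
X_{m+1}=\min\{\Gamma_1(S_m),(X_m+1/\ell)^+\}+O(\varepsilon).
\end{equation}
Moreover, if $\Gamma+\bar\xi/4$ stays within $0.45$ of a symbol $\sigma$ on $t_m+[0.08,0.42]$, then $S_{m+1}=\sigma+O(\varepsilon)$. If $\Gamma$ equals a symbol there, this conclusion holds for every $\xi$.

\smallskip
{\it Persistence.} Call an index $m$ {\it clean} if $S_m$ is within $1/8$ of a symbol $\sigma_m$. Suppose that, after renumbering, \eqref{hold} holds for $m\ge0$, the indices $1-\ell,\dots,0$ are clean, and $\sigma_0$ is marked. We show by induction on $m=1,\dots,\ell$ that $m$ is clean, that \eqref{rec} holds, and that
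$$
X_m=(m-1)/\ell+O(m\varepsilon).
$$
The formula for $X_m$ follows from \eqref{count}, since $\sigma_0$ is marked and $\sigma_1,\dots,\sigma_{m-1}$ are not. The same formula holds for $X^*$ on $t_{m-1}+[0,\frac12]$. There the third argument of $\Gamma_0$ is therefore ${\bf I}\{m=\ell\}+O(\ell^2\varepsilon)$. Hence $\Gamma$ equals the symbol prescribed by \eqref{rec}, which completes the induction.

The symbol $\sigma_\ell$ is marked, so the argument repeats, and \eqref{rec} holds up to time $t''$. By Lemma 4.1 the symbols have the right sign for $m\ge C^\ell$. Between ticks, $S$ stays within $O(\varepsilon)$ of the segment joining $\sigma_m$ and $\sigma_{m+1}$. As every symbol has absolute value at least $1/2$, the state is correct from then on.

\smallskip
{\it Case {\rm(a)}.} Take $t_0=t'$, which is a tick up to $O(\varepsilon)$. For $m<0$ let $S_m$ be the initial symbol. The wall terms vanish from the start, and the constant history gives \eqref{hold} for $m\ge0$. So the persistence argument applies.

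\smallskip
{\it Case {\rm(b)}.} A {\it pulse} is an interval of length $1/2$ on which $\chi=1$. The repair rule has $\chi=0$ except for the pulses specified below.

If $|\psi(t')|<0.1$, a pulse starts at $t'$. A unit force acting for half a turn displaces $\psi$ from its free rotation by at most $1/\pi+o(1)$, and by $1/\pi+o(1)$ at the end. So $|\psi|$ stays below $1/2$ during the pulse and exceeds $0.2$ after it. With or without this pulse, the clock now has $|\psi|\ge0.1$ while $\bar\xi\le\varepsilon$. It approaches the annulus at radial speed at least $\ell^{-2}/2$. By time $t'+5R\ell^2$ it has spent more than $\ell+3$ cycles there.

From that time on, the rule evaluates $\Gamma$ at the first grid point after each tick. It starts a pulse there if the distance of $\Gamma$ from $\Sigma$ exceeds $0.4$. In that case $\Gamma+1/4$ is within $0.35$ of a symbol. In either case $\Gamma+\bar\xi/4$ stays within $0.45$ of one symbol during the open phase. Hence all the following indices in $[t',t'+\ell^3]$ are clean.

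After the first $\ell$ of these indices, a marked symbol appears within $\ell+3$ steps. Otherwise \eqref{count} would raise $X^*$ to at least $1-1/\ell$, the third argument of $\Gamma_0$ would equal $1$, and the next symbol would be marked. So the hypothesis of the persistence argument holds before time $t'+\ell^3$. The lemma is proved.

\section{Proofs of the main result and its consequences}

\noindent{\bf Proof of Theorem 1.1.} Apply Proposition 3.1 to the data $F,R,L,Y^0,P$ of Section 4. This gives the assertions on topology, heights, computing time and homogeneity. Put
$$
t_0=2T+C_1^\ell+20,\qquad J=\lceil2nPe^{n\Theta}\rceil,\qquad t_1=t_0+2(J+1)T .
$$
Then $t_0\le C^\ell$. Since $\Theta\ge T\ge P=\ell^6$, we also have $t_1+2\le e^{3n\Theta}$.

Fix $t\ge t_0$, and let $s_1=\lceil(t-t_1)^+\rceil$. Let $\mathscr E$ be the event that the conclusion of Proposition 3.1(b) holds, and that the conclusion of Proposition 3.1(a) holds for all integers $s\in[s_1,t]$. Then $\Pb(\mathscr E)\ge1-e^{-n\Theta}$.

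If $t\le t_1$, then on $\mathscr E$ the network follows $F$ on $[t_*,t]$. By Lemma 4.2(a), $Y$ is correct on $[t-20,t]$.

If $t>t_1$, then on $\mathscr E$ the network follows $F$ on $[s_1+T,t]$. Consider the $J$ successive windows starting at $s_m=s_1+2(m-1)T$. They all end before $t-t_0$. Call a window {\it successful} if, on its second half, $\xi$ obeys the repair rule started at $s_m+T$.

By Markov's inequality, the probability that fewer than $J/2$ of the events $E_{s_m}$ occur is at most $2e^{-nP}$. Condition successively at the starts of the windows for which they do occur, and use Proposition 3.1(c). The probability that at least $J/2$ of them occur and no window is successful is at most
$$
(1-e^{-n\Theta})^{J/2}\le e^{-nP}.
$$
If $\mathscr E$ occurs and some window is successful, then $Y$ is correct on $[t-20,t]$ by Lemma 4.2(b).

In both cases, except with probability $4e^{-nP}$, the network follows $F$ on $[t-20,t]$ and $Y$ is correct there. Recall that $Y_1=S$. If $\ell\in\mathscr L$, then $Q_1(t)\ge N_1/3$, which gives \eqref{yes}. If $\ell\notin\mathscr L$, the expected busy time of station $1$ in $[t-1,t]$ is at most $1/P+4e^{-nP}\le1/\ell$, which is \eqref{no}. The theorem is proved.

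\st{Proof of Corollary 1.2.} By padding, there is an EXPSPACE-complete language whose binary words $w$ can be decided in space $O(2^{|w|})$. Let $\mathscr L$ be the set of integers with binary expansion $1w$ for $w$ in this language. Then $\mathscr L$ satisfies the hypothesis of Theorem 1.1. Letting $t\to\infty$ in that theorem, we obtain for all $n$
\begin{equation}\label{gap}
U_1(n)\ge1-e^{-n\ell}\ \text{ if }\ell\in\mathscr L,\qquad U_1(n)\le1/\ell\ \text{ if }\ell\notin\mathscr L .
\end{equation}
For a given $\theta$ only finitely many $\ell$ have to be treated separately, so \eqref{gap} proves the hardness.

A polynomial-space approximation would give PSPACE$=$EXPSPACE, contrary to the space hierarchy theorem. An approximation in time polynomial in the population and the heights would decide $\mathscr L$ in time $\ell^{O(1)}=2^{O(|w|)}$.

It remains to show that the problem belongs to EXPSPACE for arbitrary topologies. For an input of length $m$, a state of the Markov chain has a description of length $2^{O(m)}$. The generator therefore has order at most $2^{2^{O(m)}}$. After clearing denominators, each of its entries is computable in space $2^{O(m)}$. By Cramer's rule, $U_1(1)$ is a sum of determinants divided by a determinant. Integer determinants are computable in space polylogarithmic in the size of the matrix (Berkowitz [8], Borodin [9]), as are sums and comparisons. Recomputing entries whenever they are needed, we decide whether $U_1(1)>1/2$ in space $2^{O(m)}$.

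\st{Proof of Corollary 1.3.} Use the same set $\mathscr L$. By \eqref{gap}, property (a) holds if and only if $\ell\in\mathscr L$. By \eqref{yes} and \eqref{no}, the same is true of property (b).

\st{Proof of Theorem 1.4.} Apply Proposition 3.1 with $F$ independent of $\xi$ and with a sufficiently large $P\ge1/\varepsilon$. Use part (b), and part (a) for all integers $s\le e^n$. The total probability of failure is at most $(e^n+2)e^{-4n\Theta}$, which tends to zero.

\section*{APPENDIX A}

\noindent{\bf Proof of Lemma 2.1.} Fix $(i,j)$. By \eqref{standing},
$$
m=N_i\lambda_{i,j}=nc_{i,j}\mu_{i,j}\ge n\delta^2M_j/2 .
$$
Let $Z(t)$ be $m$ times either of the centered processes in \eqref{mart}. Its jumps $\beta$ are equal to $1$ or are standard exponential, and they occur at rate at most $m$. In both cases $\mathbb Ee^{z\beta}-1-z\le2z^2$ for $|z|\le1/2$. Hence $\exp\{zZ(t)-2z^2m(t-s)\}$ is a supermartingale. The maximal inequality with $z=\pm\eta/(8T)$ gives
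$$
\Pb\Big\{\sup_{s\le t\le s+2T}|Z(t)|>m\eta\ \Big|\ \mathscr F_s\Big\}\le2\exp\Big(-\frac{m\eta^2}{16T}\Big)\le2\exp(-nM_j\Lambda^{-291}).
$$

Given the ordered lists of classes at time $s$, the remaining service times are independent exponential variables with their original rates. So the class $i$ work at station $j$ is stochastically smaller than a sum of $N_i$ such variables. That sum has mean $c_{i,j}/\lambda_{i,j}$, and it exceeds twice its mean with probability at most $(2/e)^{N_i}$. Since $N_i\ge m\Lambda^{-21}$, summation over $i$ completes the proof.

\section*{APPENDIX B}

\noindent{\bf Proof of Lemma 4.1.} Let a symbol consist of a mark, a control state and the content of a tape cell. The map $\Phi$ sets the mark to $\kappa$. It computes the new control state and cell content from $\kappa$, the control state of $\sigma_{m-1}$ and the cell content of $\sigma_{m-\ell}$. Thus \eqref{rec} describes a finite automaton that repeatedly sweeps a tape of $\ell$ cells from left to right. It is told when a sweep begins, and it keeps its state between sweeps.

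Such an automaton can simulate a Turing machine confined to $\ell$ cells, using $O(\ell)$ sweeps per step. A move to the right is made within a sweep. For a move to the left, two adjacent tokens start at the left end and advance by one cell per sweep until the leading one reaches the head. The other token then marks the new position. The last cell is located in the same way, by waiting until the leading token leaves the tape.

We simulate a machine that starts on a blank tape, counts its cells, and decides whether $\ell\in\mathscr L$. With a large enough alphabet it needs only these $\ell$ cells. Since it halts, the simulation takes fewer than $b^\ell$ sweeps for some integer constant $b$. The automaton then keeps the outcome in its control state.

An additional track of the tape holds an $\ell$-digit number in base $b$, with the least significant digit first. It is increased by one in every sweep. Whatever its initial value, it overflows within $b^\ell$ complete sweeps, and afterwards exactly once in every $b^\ell$ sweeps. In the sweep following an overflow, the automaton copies the stored outcome to an {\it answer bit} of its control state, erases the other tracks, and restarts the simulation. The answer bit changes at no other time.

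After the second overflow and the subsequent copying, the answer bit is correct forever. This takes at most $(2b^\ell+3)\ell\le C^\ell$ steps. Finally, number the symbols by consecutive half-integers so that the positive ones are exactly those whose answer bit is ``yes''.

\section*{References}

\begin{enumerate}
\renewcommand{\labelenumi}{[\arabic{enumi}]}
\item V.M. Abramov, A large closed queueing network with autonomous service and bottleneck. Queueing Systems 35 (2000) 23--54.
\item V.M. Abramov, A large closed queueing network containing two types of node and multiple customer classes: One bottleneck station. Queueing Systems 48 (2004) 45--73; arXiv:math/0505489.
\item A.A. Alwan and B. Ata, Heavy traffic diffusion limit for a closed queueing network with single-server and infinite-server stations. arXiv:2509.13748.
\item J. Anselmi, B. D'Auria and N. Walton, Closed queueing networks under congestion: Nonbottleneck independence and bottleneck convergence. Math. Oper. Res. 38 (2013) 469--491.
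\item Y. Bard, Some extensions to multiclass queueing network analysis. In: {\em Performance of Computer Systems} (North-Holland, Amsterdam, 1979).
\item F. Baskett, K.M. Chandy, R.R. Muntz and F.G. Palacios, Open, closed, and mixed networks of queues with different classes of customers. J. Assoc. Comput. Mach. 22 (1975) 248--260.
\item A. Berger, L. Bregman and Y. Kogan, Bottleneck analysis in multiclass closed queueing networks and its application. Queueing Systems 31 (1999) 217--237.
\item S.J. Berkowitz, On computing the determinant in small parallel time using a small number of processors. Inform. Process. Lett. 18 (1984) 147--150.
\item A. Borodin, On relating time and space to size and depth. SIAM J. Comput. 6 (1977) 733--744.
\item M. Bramson, Instability of FIFO queueing networks. Ann. Appl. Probab. 4 (1994) 414--431.
\item M.S. Branicky, Universal computation and other capabilities of hybrid and continuous dynamical systems. Theoret. Comput. Sci. 138 (1995) 67--100.
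\item M. Braverman, C. Rojas and J. Schneider, Tight space-noise tradeoffs in computing the ergodic measure. arXiv:1508.05372.
\item D. Gamarnik, On the undecidability of computing stationary distributions and large deviation rates for constrained random walks. Math. Oper. Res. 32 (2007) 257--265.
\item D. Gamarnik and D. Katz, On deciding stability of multiclass queueing networks under buffer priority scheduling policies. Ann. Appl. Probab. 19 (2009) 2008--2037.
\item D.S. Gra\c ca, M.L. Campagnolo and J. Buescu, Computability with polynomial differential equations. Adv. Appl. Math. 40 (2008) 330--349.
\item Y. Kogan and R.Sh. Liptser, Limit non-stationary behavior of large closed queueing networks with bottlenecks. Queueing Systems 14 (1993) 33--55.
\item C.H. Papadimitriou and J.N. Tsitsiklis, The complexity of optimal queuing network control. Math. Oper. Res. 24 (1999) 293--305.
\item M. Reiser and S.S. Lavenberg, Mean-value analysis of closed multichain queuing networks. J. Assoc. Comput. Mach. 27 (1980) 313--322.
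\item A. Rybko, S. Shlosman and A. Vladimirov, Spontaneous resonances and the coherent states of the queuing networks. arXiv:0708.3073.
\end{enumerate}

\end{document}
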